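# A short proof of the MISE expansions for limiting bias-reduced Amoroso kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Igarashi and Kakizawa (2017b) expanded the mean integrated squared error (MISE) of an additively corrected Amoroso kernel density estimator, and a weighted MISE of its multiplicative counterpart, obtaining the rate $n^{-8/9}$. We derive both expansions, with the same constants, from an elementary envelope for the kernel and dominated convergence. The density is assumed to have four bounded continuous derivatives. The additive case also requires square integrability of the terms in the leading bias. The multiplicative case requires an integrability condition on the weight, rate conditions on the regularizing constant and, for a negative kernel exponent, a density that is positive at the origin. All of these conditions follow from the original hypotheses, whose Hölder and moment conditions are not needed.

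Keywords: nonparametric density estimation; asymmetric kernel; Amoroso kernel; bias reduction; maximal function

MSC: 62G07; 62G20

## 1. Introduction

A density on $[0,\infty)$ can be estimated without boundary bias by a kernel that lives on the half-line and changes its shape with the point of estimation. The resulting estimator is not a convolution. Pointwise approximations of its bias and variance are generally not uniform near the origin or near infinity, so integrating them needs an argument. This paper gives a short one for two bias-reduced estimators.

### 1.1. Asymmetric kernels and their bias reduction

The gamma kernel estimator is due to Chen (2000). Hirukawa and Sakudo (2015) used generalized gamma kernels, and Igarashi and Kakizawa (2017a) used the Amoroso family, whose exponent may have either sign. The bias reductions of Schucany and Sommers (1977), Terrell and Scott (1980), and Jones and Foster (1993) were applied to asymmetric kernels by Igarashi and Kakizawa (2015, 2017a).

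Igarashi and Kakizawa (2017b), hereafter IK, treated the limiting versions of these corrections, which involve the derivative of the estimator in the smoothing parameter. Their main results are the MISE expansions in their Theorems 4 and 9. Later related work includes the higher-order corrections of Igarashi and Kakizawa (2020) and the minimax analysis of the uncorrected gamma estimator by Ouimet (2026). The proof in IK is the only proof of the two theorems known to us; we have not examined the proofs in the 2020 paper.

### 1.2. Method of proof

IK compute mixed moments of the corrected kernel and of its square in terms of polygamma functions. They then cut the range of integration at powers of the smoothing parameter and estimate the tail separately. For the multiplicative estimator they bound a cubic stochastic remainder by the inequalities of Bennett and Rosenthal. This takes ten lemmas and several results from their companion paper. We use three observations instead.

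1. Both kernels can be written in terms of $D(r)=r^\gamma-1-\gamma\log r$. This gives a common envelope. It also shows that the rescaled corrected kernel tends to $(3-z^2)\phi(z)/2$, where $\phi$ is the standard normal density. The limit supplies the variance constant and the fourth-order bias term, so only the second and third moments have to be expanded.
2. By the envelope, the normalized bias and variance are dominated on the whole half-line in terms of Hardy–Littlewood maximal functions. Pointwise limits, without rates, are then enough.
3. The corrected kernel is at most a constant times the uncorrected one, except in a thin boundary strip when $\gamma<0$. Outside that strip, the multiplicative estimator is therefore a Lipschitz function of two sample means.

Several ingredients have antecedents. The limit kernel is the fourth-order kernel of Wand and Schucany (1990), and IK (Section 5), citing Koul and Song (2013), suggested that a Gaussian approximation might explain their constants. Belzile et al. (2022) obtained the variance of another asymmetric kernel estimator from a local limit theorem. Our identity (A3) appears in digamma form in Appendix B of IK, where its negative term is discarded; retaining that term gives the third observation. Dominating approximate identities by a maximal function is classical (Stein (1970; Chapter III)). So is the use of integral Taylor remainders and dominated convergence for convolution estimators; see Kabgani and Lotfian (2026) for a recent account. In the boundary strip we separate off an unlikely event, as IK do following Chen et al. (2009).

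### 1.3. Overview of the paper

Section 2 defines the estimators. Section 3 states the two expansions and checks that they contain Theorems 4 and 9 of IK. Section 4 concludes. The proofs are in the Appendix and use no result of IK or of their companion paper.

**Notation** We write $g=|\gamma|$, and $\chi_S$ for the indicator of a set $S$. The letter $C$ denotes positive constants that may change from line to line but do not depend on $n$, $b$, $x$, or the argument of a kernel. Limits are taken as $n\to\infty$ unless another variable is indicated.

## 2. Amoroso kernel density estimators

Throughout the paper, $\gamma\ne0$ and $c$ are fixed, with
$$
c\ge1\ \text{ if }\gamma>0,\qquad c>1\ \text{ if }\gamma<0. \tag{1}
$$
For $x\ge0$ and a smoothing parameter $b>0$, put
$$
t=\frac xb,\qquad \rho=t+c,\qquad \alpha=\alpha_0+\frac tg,\qquad \beta=\frac{\rho\,\Gamma(\alpha)}{\Gamma(\alpha+1/\gamma)},
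$$
where $\alpha_0=c/g$ if $\gamma>0$ and $\alpha_0=(c+1)/g$ if $\gamma<0$. The Amoroso kernel and its corrected version are
$$
K(s)=\frac{g\,s^{\alpha\gamma-1}e^{-\{s/(b\beta)\}^\gamma}}{(b\beta)^{\alpha\gamma}\Gamma(\alpha)},\qquad
L(s)=K(s)-b\frac{\partial K(s)}{\partial b},\qquad s>0.
$$
The derivative is taken with $x$ and $s$ fixed, and the dependence of $K$ and $L$ on $(b,x)$ is left implicit. Note that $K$ is the density of $b\beta G^{1/\gamma}$, where $G$ is a standard gamma variable with shape $\alpha$. Its mean is thus $b\rho=x+bc$.

The uncorrected, additive, and multiplicative estimators are
$$
\widehat f_b(x)=\frac1n\sum_{i=1}^nK(X_i),\qquad
\widehat f_b^{(SS)}(x)=\frac1n\sum_{i=1}^nL(X_i),
$$
$$
\widehat f_b^{(JF)}(x)=\{\widehat f_b(x)+\epsilon\}\exp\Big\{\frac{\widehat f_b^{(SS)}(x)}{\widehat f_b(x)+\epsilon}-1\Big\},
$$
where $\epsilon=\epsilon_n>0$. They are the estimators (1), (10), and (11) of IK. Both theorems use the following assumptions.

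**B1.** $X_1,\dots,X_n$ are independent with density $f$ on $[0,\infty)$, and $b=b_n$ satisfies $b\to0$ and $nb\to\infty$.

**B2.** $f\in C^4[0,\infty)$, and $f,f',\dots,f^{(4)}$ are bounded.

The leading terms are expressed through
$$
B_1(x)=cf'(x)+\frac{xf''(x)}{2g},\qquad
B_2(x)=\frac1{\gamma^2}\Big\{\delta_2\frac{f''(x)}2+\delta_3\frac{xf^{(3)}(x)}6+\frac{x^2f^{(4)}(x)}8\Big\},
$$
$$
\sigma^2(x)=\frac{27}{16}\,\frac{g^{1/2}f(x)}{2\sqrt{\pi x}},
$$
where
$$
\delta_2=\Big(c^2+\frac12\Big)\gamma^2+(c-\chi_{\{\gamma>0\}})g+\frac12,\qquad \delta_3=3cg-\gamma+3.
$$
In the notation of IK, $B_1=B_{c|\gamma|}/|\gamma|$, $B_2=B^{[2]}_{c,\gamma}/\gamma^2$, and $B_2-B_1^2/(2f)=B^{(JF_1)}_{c,\gamma}/\gamma^2$.

## 3. Main results: MISE expansions

For a weight $w\ge0$, let $MISE_w[\widehat f]=\int_0^\infty w(x)E[\{\widehat f(x)-f(x)\}^2]dx$. The subscript is dropped when $w\equiv1$.

### 3.1. Additive estimator

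Here we add one assumption.

**B3.** $f''(x)$, $xf^{(3)}(x)$, and $x^2f^{(4)}(x)$ belong to $L^2(0,\infty)$.

**Theorem 1** *Under* (1) *and Assumptions* B1–B3,
$$
MISE[\widehat f_b^{(SS)}]=b^4\int_0^\infty B_2^2(x)dx+n^{-1}b^{-1/2}\int_0^\infty\sigma^2(x)dx+o(b^4+n^{-1}b^{-1/2}),
$$
*and both integrals are finite. In particular, $b\propto n^{-2/9}$ gives a MISE of order $n^{-8/9}$.*

This is Theorem 4 of IK without the Hölder continuity of $f^{(4)}$ (their A3′(ii)) and without the moment condition (their A5′), which asks for a moment of order greater than 24.

### 3.2. Multiplicative estimator

Assumption B3 is now replaced by the following two.

**B4.** $w$ is measurable, nonnegative, and bounded, $f>0$ almost everywhere on $\{w>0\}$, and
$$
\int_{\{w>0\}}\frac{w(x)(1+x)^4}{f^2(x)}dx<\infty.
$$

**B5.** $\epsilon=o(b)$. If $\gamma<0$, then also $f(0)>0$ and $nb^3\epsilon\to\infty$.

**Theorem 2** *Under* (1) *and Assumptions* B1, B2, B4, *and* B5,
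$$
\begin{aligned}
MISE_w[\widehat f_b^{(JF)}]={}&b^4\int_{\{w>0\}} w(x)\Big\{B_2(x)-\frac{B_1^2(x)}{2f(x)}\Big\}^2dx\\
&+n^{-1}b^{-1/2}\int_0^\infty w(x)\sigma^2(x)dx+o(b^4+n^{-1}b^{-1/2}),
\end{aligned}
$$
*and both integrals are finite. In particular, $b\propto n^{-2/9}$ and $\epsilon\propto b^{5/4}$ give a weighted MISE that is $O(n^{-8/9})$.*

**Remark 1** Theorem 2 contains Theorem 9 of IK. Their A6 takes $b\propto n^{-\iota_1}$ and $\epsilon\propto b^{\iota_2}$ with exponents that satisfy $\iota_1>0$ and $1<\iota_2<\iota_1^{-1}-3$. Hence $\epsilon=o(b)$ and $nb^3\epsilon\to\infty$, and in particular $nb\to\infty$. Their A7 provides numbers $r_n$ and constants $\varrho>0$, $\iota_0\ge0$ such that
$$
f\ge\varrho b_n^{\iota_0}\quad\text{on }[0,r_n].
$$
Thus $f(0)>0$, and B5 holds.

In their A7, either $r_n$ is constant and $w$ vanishes beyond it, or $r_n\to\infty$ and $\int_{r_n}^\infty w\le C\exp(-b_n^{-A})$ for some $A>0$. In the first case B4 is immediate. In the second, $\int f=1$ forces $r_n\le b_n^{-\iota_0}/\varrho$, so $(1+x)^4/f^2(x)\le Cb_n^{-6\iota_0}$ on $[0,r_n]$. For any fixed large $n_0$, the intervals $(r_{n-1},r_n]$ with $n>n_0$ cover $(r_{n_0},\infty)$. The integral in B4 is therefore at most
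$$
C+C\sum_{n>n_0}b_n^{-6\iota_0}\exp(-b_{n-1}^{-A})<\infty.
$$
Since B5 asks only for $\epsilon=o(b)$ when $\gamma>0$, the same argument covers the version of their Theorem 9 for $c=\gamma=1$ given in their Remark 5.

**Remark 2** IK (Remark 4) ask whether the multiplicative expansion can hold with $w\equiv1$. For a constant $\epsilon>0$ that does not depend on $x$, it cannot. With $n$, $b$, and the sample fixed, Lemma A.1(i) below shows that $\widehat f_b(x)$ and $\widehat f_b^{(SS)}(x)$ tend to zero as $x\to\infty$. Hence $\widehat f_b^{(JF)}(x)\to\epsilon/e$. Since $f\in L^2$ under B2, the unweighted MISE is infinite.

## 4. Concluding remark

Both expansions rest on an envelope, a pointwise limit, and the moments of order at most three, together with a one-sided kernel bound in the multiplicative case. The constant $27/16$ arises as the ratio of the squared $L^2$ norms of $(3-z^2)\phi(z)/2$ and $\phi(z)$. The envelope also gives $\sup_{x\ge0,\,s>0}|L(s)|\le C/b$ under (1), a bound left open in Remark A.1(ii) of IK. Their pointwise remainder rates, boundary constants, and limit theorems are not needed for the integrated results, and we have not rederived them.

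## Appendix A: Proofs of the results in Section 3

We use three classical results.

*Stirling's formula* (Erdélyi et al. (1953; Section 1.18)). For fixed real $a$, as $|z|\to\infty$ with $|\arg z|\le\pi/2$,
$$
\begin{aligned}
\log\Gamma(z+a)={}&\Big(z+a-\frac12\Big)\log z-z+\frac12\log(2\pi)\\
&+\frac{a^2-a+1/6}{2z}-\frac{a^3-3a^2/2+a/2}{6z^2}+O(|z|^{-3}).
\end{aligned}\tag{A1}
$$
Write $R(t)=O_*(t^k)$ if $|R(t)|+t|R'(t)|=O(t^k)$ as $t\to\infty$. By Cauchy's estimate, the remainder in (A1) at $z=\alpha$ is $O_*(t^{-3})$. By the product and chain rules, $O_*$ behaves like $O$ in sums, products, and Taylor expansions of $\exp$ and $\log$.

*The maximal theorem* (Stein (1970; Chapter I)). Extend functions by zero to the negative axis, and let
$$
MF(x)=\sup_{y\ne x}\frac1{y-x}\int_x^y|F(u)|du.
$$
If $F\in L^p$ with $1<p\le\infty$, then $MF\in L^p$.

*Hoeffding's inequality* (Hoeffding (1963)). The mean of $n$ independent variables with values in $[-R,R]$ differs from its expectation by $\eta$ or more with probability at most $2\exp\{-n\eta^2/(2R^2)\}$.

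### A1 Technical lemmas

For $x>0$, put $h=(bx/g)^{1/2}$ and
$$
\overline K(z)=hK(x+hz),\qquad \overline L(z)=hL(x+hz),
$$
both being zero when $x+hz\le0$.

**Lemma A.1** *For every sufficiently large constant $T$, there are constants $\nu>3$ and $\Lambda\ge2$ with the following properties.*

(i). *We have*
$$
\begin{aligned}
K(s)+|L(s)|&\le Cb^{-1}(1+s/b)^{-\nu}&&\text{if }t\le T,\\
\overline K(z)+|\overline L(z)|&\le C(1+|z|)^{-10}&&\text{if }t>T.
\end{aligned}
$$

(ii). *For fixed $z$, $\overline K(z)\to\phi(z)$ and $\overline L(z)\to(3-z^2)\phi(z)/2$ as $t\to\infty$.*

(iii). *If $t>T$ or $\gamma>0$, then $L(s)\le\Lambda K(s)$ for all $s>0$.*

**Proof** Let $m=\beta\alpha^{1/\gamma}$ and $N=g\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)$. These are smooth positive functions of $t\ge0$, and (A1) gives
$$
\log m=\log t+O_*(t^{-1}),\qquad \log N=\frac12\log\frac{gt}{2\pi}+O_*(t^{-1}). \tag{A2}
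$$
With $r=s/(bm)$, $v=r^\gamma$, and $D=v-1-\log v\ge0$, we have $K(s)=Ns^{-1}e^{-\alpha D}$. The operator $-b\,\partial/\partial b$ maps $t$ to $t$ and $\log r$ to $1-tm'/m$. Therefore
$$
\frac LK=H_0+H_1(v-1)-\frac{tD}g,\qquad H_0=1+\frac{tN'}N,\quad H_1=\alpha\gamma\Big(\frac{tm'}m-1\Big). \tag{A3}
$$
By (A2), $H_0$ and $H_1$ are bounded functions of $t\ge0$, and $H_0\to3/2$ as $t\to\infty$. Also by (A2), for $s=x+hz$ and $t\to\infty$,
$$
\frac{hN}{bm}\to\frac1{\sqrt{2\pi}},\qquad z=\{1+O(t^{-1})\}\sqrt{gt}\,(r-1)+O(t^{-1/2}), \tag{A4}
$$
where the $O$-terms depend on $t$ alone.

(i). Take $\nu=4$ if $\gamma>0$ and $\nu=c+2$ if $\gamma<0$. The exponent $\alpha_0\gamma-1$ equals $c-1\ge0$ in the first case and $-c-2$ in the second. Checking $r\to0$ and $r\to\infty$, we find
$$
(1+v)r^{-1}e^{-\alpha_0D}=e^{\alpha_0}(1+r^\gamma)r^{\alpha_0\gamma-1}e^{-\alpha_0r^\gamma}\le C(1+r)^{-\nu}.
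$$
By (A3), $1+|L|/K\le C(1+v)e^{tD/(2g)}$. Since $\alpha=\alpha_0+t/g$, it follows that
$$
K(s)+|L(s)|\le C\frac N{bm}(1+r)^{-\nu}e^{-tD/(2g)}. \tag{A5}
$$
For $t\le T$, the functions $m$ and $N$ are bounded away from zero and infinity, which proves the first bound.

The ratio $D/\log\{1+(r-1)^2\}$ is positive and continuous in $r>0$, with the value $\gamma^2/2$ at $r=1$. Its limits at zero and at infinity are positive or infinite. Hence $D/(2g)\ge5\kappa\log\{1+(r-1)^2\}$ for some constant $\kappa>0$. For large $t$, Bernoulli's inequality and (A4) give
$$
e^{tD/(2g)}\ge\{1+(r-1)^2\}^{5\kappa t}\ge\{1+\kappa t(r-1)^2\}^5\ge C^{-1}(1+|z|)^{10}.
$$
The second bound follows from (A4) and (A5).

(ii). For fixed $z$, (A4) gives $r\to1$ and $gt(r-1)^2\to z^2$. As $D=\{\gamma^2/2+o(1)\}(r-1)^2$, both $tD/g$ and $\alpha D$ tend to $z^2/2$. Thus $\overline K(z)=\{hN/(bm)\}r^{-1}e^{-\alpha D}\to\phi(z)$, and $L/K\to(3-z^2)/2$ by (A3).

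(iii). From $\log v\le v/2$ we get $|v-1|\le2(1+D)$. So (A3) gives $L/K\le C+(C-t/g)D$, which is at most $C$ for large $t$.

It remains to treat $\gamma>0$ and $t\le T$. Here $\alpha\gamma=\rho$, and $\Gamma(\alpha)/\Gamma(\alpha+1/\gamma)$ decreases in $t$ because $\log\Gamma$ is convex. Hence $m'/m\le(1+1/\gamma)/\rho$, so that $H_1\le t/\gamma-c$. Then $L/K\le C-cv+(t/\gamma)\log v$, which is bounded above for $v>0$ and $0\le t\le T$. □

From now on, $T\ge1$ is a fixed large constant.

**Lemma A.2** *For all $x>0$,*
$$
\int K=\int L=1,\qquad \int(s-x)K(s)ds=bc,\qquad \int(s-x)L(s)ds=0.
$$
*Uniformly in $t>T$,*
$$
\int(s-x)^jL(s)ds=-b^2x^{j-2}\Big\{\frac{\delta_j}{\gamma^2}+O(t^{-1})\Big\},\qquad j=2,3.
$$

**Proof** Let $Y=\beta G^{1/\gamma}$ and $\mu_j(t)=E[(Y-t)^j]$, so that $\int(s-x)^jK(s)ds=b^j\mu_j(x/b)$. In the stated ranges, Lemma A.1(i) justifies differentiation in $b$ under the integral sign. This yields
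$$
\int(s-x)^jL(s)ds=b^j\{(1-j)\mu_j(t)+t\mu_j'(t)\}. \tag{A6}
$$
Since $\mu_0=1$ and $\mu_1=c$, the first assertions follow.

For $j=2,3$, (A1) gives
$$
\log E[(Y/\rho)^j]=\log\frac{\Gamma^{j-1}(\alpha)\Gamma(\alpha+j/\gamma)}{\Gamma^j(\alpha+1/\gamma)}
=\frac{j^2-j}2\,\tau-\frac{j^3-j}{6\gamma t^2}+O_*(t^{-3}),
$$
where
$$
\tau=\frac1{\gamma^2}\Big(\frac1\alpha+\frac1{2\alpha^2}\Big)=\frac1{gt}+\frac{1/2-\alpha_0}{t^2}+O_*(t^{-3}).
$$
Exponentiating and using $E[Y]=\rho$, we obtain
$$
\begin{aligned}
E[(Y/\rho-1)^2]&=\tau+\frac{\tau^2}2-\frac1{\gamma t^2}+O_*(t^{-3}),\\
E[(Y/\rho-1)^3]&=3\tau^2-\frac1{\gamma t^2}+O_*(t^{-3}).
\end{aligned}
$$
As $Y-t=\rho(Y/\rho-1)+c$, it follows that
$$
\begin{aligned}
\mu_2&=\frac tg+\Big(c^2+\frac{2c}g+\frac12-\alpha_0-\frac1\gamma+\frac1{2\gamma^2}\Big)+O_*(t^{-1}),\\
\mu_3&=\Big(\frac3{\gamma^2}-\frac1\gamma+\frac{3c}g\Big)t+O_*(1).
\end{aligned}
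$$
The two expressions in large parentheses are $\delta_2/\gamma^2$ and $\delta_3/\gamma^2$. Substitution into (A6) finishes the proof. □

The dominating functions are defined as follows. Put $F(u)=(1+u)^2|f^{(4)}(u)|$ and
$$
\begin{aligned}
U(x)&=\chi_{(0,1]}(x)+|f''(x)|+x|f^{(3)}(x)|+MF(x),\\
W(x)&=x^{-1/2}\{\chi_{(0,1]}(x)+Mf(x)\}.
\end{aligned}
$$
Under B2 and B3 we have $F\in L^2$, so $U\in L^2(0,\infty)$ by the maximal theorem. Under B2 alone, $W\in L^1(0,\infty)$. Indeed, $f$ is a bounded density, so $Mf\in L^\infty\cap L^{3/2}$, while $x^{-1/2}$ belongs to $L^1(0,1)$ and to $L^3(1,\infty)$.

**Lemma A.3** *Assume* B1 *and* B2.

(i). *For fixed $x>0$,*
$$
\frac{Bias[\widehat f_b(x)]}b\to B_1(x),\qquad \frac{Bias[\widehat f_b^{(SS)}(x)]}{b^2}\to-B_2(x),\qquad nb^{1/2}Var[\widehat f_b^{(SS)}(x)]\to\sigma^2(x).
$$

(ii). *For all $x>0$ and $b\le\min(g,1/T)$,*
$$
\begin{aligned}
|Bias[\widehat f_b(x)]|+|Bias[\widehat f_b^{(SS)}(x)]|&\le Cb(1+x),\\
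|Bias[\widehat f_b^{(SS)}(x)]|&\le Cb^2\min\{(1+x)^2,U(x)\},\\
Var[\widehat f_b(x)]+Var[\widehat f_b^{(SS)}(x)]&\le Cn^{-1}b^{-1/2}W(x).
\end{aligned}
$$

**Proof** First let $t\le T$, so that $x\le1$. Since $\nu>3$, Lemma A.1(i) gives
$$
\int(s-x)^2(K+|L|)ds\le Cb^2,\qquad \int(K^2+L^2)ds\le Cb^{-1}\le C(bx)^{-1/2}.
$$
By Taylor's formula of order two and Lemma A.2, the uncorrected and corrected biases are $O(b)$ and $O(b^2)$, respectively. As $f$ is bounded, the variance bound follows too. This proves (ii) for $t\le T$.

In the rest of the proof $t>T$, as is eventually the case for each fixed $x>0$. All limits of integrals in $z$ are justified by Lemma A.1(i), (ii) and dominated convergence.

*Bias of order $b$.* By Taylor's formula and Lemma A.2,
$$
Bias[\widehat f_b(x)]=bcf'(x)+\frac{bx}g\int z^2\overline K(z)\int_0^1(1-\theta)f''(x+\theta hz)d\theta\,dz.
$$
The same formula holds for $\widehat f_b^{(SS)}$, with $\overline L$ in place of $\overline K$ and without the first term. This gives the first limit and the first bound.

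*Bias of order $b^2$.* Expanding to order four, we get
$$
\begin{aligned}
\gamma^2b^{-2}Bias[\widehat f_b^{(SS)}(x)]={}&-\{\delta_2+O(t^{-1})\}\frac{f''(x)}2-\{\delta_3+O(t^{-1})\}\frac{xf^{(3)}(x)}6\\
&+\frac16\int z^4\overline L(z)R(z)dz,
\end{aligned}
$$
where
$$
R(z)=x^2\int_0^1(1-\theta)^3f^{(4)}(x+\theta hz)d\theta.
$$
We have $|R(z)|\le Cx^2$, and $R(z)\to x^2f^{(4)}(x)/4$ for fixed $x$ and $z$. Since $\int z^4(3-z^2)\phi(z)dz/2=-3$, this proves the second limit and the bound $Cb^2(1+x)^2$.

For the bound $Cb^2U(x)$, let $u=x+\theta hz>0$. As $h^2\le x$, we have $x\le u+h|z|\le u+x/2+z^2/2$, and hence $x\le2(1+u)(1+z^2)$. Therefore
$$
|R(z)|\le4(1+z^2)^2\int_0^1F(x+\theta hz)d\theta\le4(1+z^2)^2MF(x).
$$
The bound follows, because $z^4(1+z^2)^2(1+|z|)^{-10}$ is integrable.

*Variance.* We have
$$
nh\,Var[\widehat f_b^{(SS)}(x)]=\int\overline L^2(z)f(x+hz)dz-h\{E[\widehat f_b^{(SS)}(x)]\}^2.
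$$
For fixed $x$, the right-hand side tends to
$$
f(x)\int\frac{(3-z^2)^2}4\phi^2(z)dz=\frac{f(x)}{2\sqrt\pi}\cdot\frac{9-3+3/4}4=\frac{27}{16}\,\frac{f(x)}{2\sqrt\pi}.
$$
Since $b^{1/2}/h=(g/x)^{1/2}$, this is the third limit. Finally, $nh$ times the variance of either estimator is at most a constant multiple of
$$
\int\frac{f(x+hz)}{(1+|z|)^{20}}dz=\int_0^\infty\frac{20}{(1+y)^{21}}\int_{-y}^yf(x+hz)dz\,dy\le C\,Mf(x),
$$
because the inner integral is at most $2y\,Mf(x)$. □

### A2 Proof of Theorem 1

By Lemma A.3, $b^{-4}\{Bias[\widehat f_b^{(SS)}(x)]\}^2$ tends to $B_2^2(x)$ and is bounded by $CU^2(x)$. Likewise, $nb^{1/2}Var[\widehat f_b^{(SS)}(x)]$ tends to $\sigma^2(x)$ and is bounded by $CW(x)$. Both bounds are integrable, so dominated convergence gives the theorem. □

### A3 Proof of Theorem 2

By B4, only points $x>0$ with $f(x)>0$ matter. We take $n$ large throughout. Put
$$
Q=\big(\widehat f_b(x)+\epsilon,\ \widehat f_b^{(SS)}(x)\big),\qquad \overline Q=E[Q],\qquad Q_0=(f(x),f(x)),
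$$
and $\Delta=(\Delta_1,\Delta_2)=Q-\overline Q$. For $y=(y_1,y_2)$ with $y_1>0$, define
$$
\Psi(y)=y_1(e^u-1-u),\qquad u=y_2/y_1-1.
$$
Then $\widehat f_b^{(JF)}(x)=\widehat f_b^{(SS)}(x)+\Psi(Q)$, so that
$$
\widehat f_b^{(JF)}(x)-f(x)=d+\Delta_2+Z, \tag{A7}
$$
where
$$
d=Bias[\widehat f_b^{(SS)}(x)]+\Psi(\overline Q),\qquad Z=\Psi(Q)-\Psi(\overline Q).
$$

*A Lipschitz bound.* On the convex cone $\mathcal C=\{y:y_1>0,\ y_2\le\Lambda y_1\}$, the variable $u$ is bounded above. Hence $\nabla\Psi=(-ue^u,e^u-1)$ satisfies $|\nabla\Psi|\le C\min(1,|u|)$ there. Moreover, $|u|\le4|y-Q_0|/f(x)$ whenever $|y-Q_0|\le f(x)/2$. Integrating along a segment, we obtain
$$
|\Psi(y)-\Psi(y')|\le C|y-y'|\min\Big\{1,\frac{|y-Q_0|+|y'-Q_0|}{f(x)}\Big\},\qquad y,y'\in\mathcal C. \tag{A8}
$$

Lemma A.3(ii) and $\epsilon=o(b)$ give $|\overline Q-Q_0|\le Cb(1+x)$. If $t>T$ or $\gamma>0$, then $Q$ and $\overline Q$ lie in $\mathcal C$ by Lemma A.1(iii). Call the remaining case, $\gamma<0$ and $x\le Tb$, exceptional. In that case $\overline Q$ tends uniformly to $(f(0),f(0))$, which is an interior point of $\mathcal C$ by B5. So $\mathcal C$ contains a disc of fixed radius around $\overline Q$.

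*The term $d$.* Apply (A8) to $\overline Q$ and $Q_0$, noting that $\Psi(Q_0)=0$. Together with Lemma A.3(ii) and the boundedness of $f$, this gives
$$
|d|\le Cb^2(1+x)^2/f(x).
$$
For fixed $x$, Lemma A.3(i) shows that at $y=\overline Q$ we have $y_1\to f(x)$ and $u/b\to-B_1(x)/f(x)$. Hence $b^{-2}d\to-B_2(x)+B_1^2(x)/\{2f(x)\}$.

Now $E[(d+\Delta_2)^2]=d^2+Var[\widehat f_b^{(SS)}(x)]$. Dominated convergence, using B4 for the first term and $W\in L^1$ for the second, shows that $\int wE[(d+\Delta_2)^2]dx$ has the expansion stated in the theorem, with finite coefficients. By (A7) and the Cauchy–Schwarz inequality, it remains to prove that
$$
\int_0^\infty w(x)E[Z^2]dx=o(n^{-1}b^{-1/2}). \tag{A9}
$$

*The term $Z$.* On the event $Q\in\mathcal C$, (A8) gives $|Z|\le C|\Delta|$. The complementary event can occur only in the exceptional case. There, $K+|L|\le C/b$ and the first coordinate of $Q$ is at least $\epsilon$, so $Z^2\le\exp\{C/(b\epsilon)\}$. The event $Q\notin\mathcal C$ requires $|\Delta|$ to exceed a fixed positive number. Hoeffding's inequality therefore gives
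$$
E[Z^2\chi_{\{Q\notin\mathcal C\}}]\le4\exp\Big(\frac C{b\epsilon}-\frac{nb^2}C\Big)=O(n^{-1}),
$$
because B5 implies $1/(b\epsilon)=o(nb^2)$ and, eventually, $nb^2\ge n^{1/2}$. Since $W\ge1$ on $(0,1]$, Lemma A.3(ii) now yields, in all cases,
$$
nb^{1/2}E[Z^2]\le CW(x). \tag{A10}
$$

Finally, fix $x$. Then $t>T$ eventually, and $nh\to\infty$. Each coordinate of $\Delta$ is a mean of $n$ independent centered variables bounded by $C/h$, and $E|\Delta|^2=O((nh)^{-1})$. Expanding the fourth power of such a mean gives
$$
E|\Delta|^4\le C\{(E|\Delta|^2)^2+(nh)^{-2}E|\Delta|^2\}=O((nh)^{-2}).
$$
By (A8),
$$
E[Z^2]\le\frac C{f^2(x)}\{E|\Delta|^4+b^2(1+x)^2E|\Delta|^2\}=o(n^{-1}b^{-1/2}).
$$
In view of (A10), dominated convergence proves (A9). □
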